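\documentclass[aps,pre,nofootinbib,reprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}
\crefname{section}{Sec.}{Secs.}

\newcommand\ev[1]{\left\langle#1\right\rangle}
\newcommand\pn{\tilde P^{(N)}}
\newcommand\E{\mathbb E}
\newcommand\K{\mathcal K}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Complex spacing ratios in the Ginibre unitary ensemble\\
from independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Dusa and Wettig obtained an approximation formula for the distribution of complex spacing ratios in the Ginibre unitary ensemble and found numerically that it converges exponentially in the matrix size $N$. We give a short proof of both the formula and its convergence. If one eigenvalue is fixed at the origin, the statistics of its two closest neighbors are those of independent random variables, up to a weight with only two terms. The formula can be read off from this fact, and its maximal error turns out to be $\exp[-\frac12N\ln N+O(N)]$. We also prove that the exact finite-$N$ distribution has the same limit, with an error $O(1/\sqrt N)$ in total variation.
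\end{abstract}

\maketitle

\section{Introduction}

Local spectral correlations of chaotic systems are described by random matrix theory (RMT). Ratios of level spacings \cite{Oganesyan,Atas} are a convenient probe of these correlations because they can be measured without knowing the mean spectral density. For the complex spectra of non-Hermitian operators, S\'a, Ribeiro, and Prosen \cite{Sa} assigned to an eigenvalue $\lambda$ the ratio
\begin{align}
  \label{eq:csr}
  z=re^{i\theta}=\frac{\lambda^\text{NN}-\lambda}{\lambda^\text{NNN}-\lambda}
\end{align}
of the displacements to its closest and second closest neighbors. It lies in the unit disk. We consider $N\times N$ matrices from the Ginibre unitary ensemble \cite{Ginibre}, with $N\ge3$, and write $P^{(N)}(z)$ for the density of $z$ when $\lambda$ is chosen uniformly among the eigenvalues.

Dusa and Wettig \cite{DW} studied an approximation $\pn(z)$, obtained by dropping the terms with a prefactor $1/N$ from the exponent in the integral for $P^{(N)}(z)$ given in \cite{Sa}. With the help of Grassmann variables they reduced $\pn(z)$ to a single integral over a pentadiagonal determinant, and from there to a rational function. Their numerical data indicated exponential convergence to the large-$N$ limit $P(z)$ of $P^{(N)}(z)$.

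The finite-$N$ calculation has since been shortened twice. Akemann \emph{et al.}\ \cite{Akemann} recognized that $\pn$ is the exact distribution for an eigenvalue conditioned to lie at the origin, a conditioning that goes back to \cite{GHS}, and obtained the determinant from Andr\'eief's identity. Kawabata \cite{Kawabata} applied that identity after a Laplace expansion along two rows and arrived at an explicit sum over pairs of indices. His derivation is the simplest one we know of and the closest to ours. We are not aware of a proof of the convergence statement. It has two parts, the rate and the identity of the limit. The second part is not automatic since, as noted in \cite{Akemann}, the dropped terms include a double sum that need not be small. In \cite{Akemann,Kawabata} the two limits are expected to agree because the origin is a generic bulk point.

Here we prove the complete statement by elementary means. For every $N\ge3$ we obtain Kawabata's sum, \cref{eq:P} below, and the formulas of \cite{DW}, \cref{eq:series,eq:det,eq:Pr,eq:Ptheta}. We then show that there is a density $P$ such that, for $N\to\infty$,
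\begin{align}
  \label{eq:rate}
  \max_{|z|\le1}\bigl|\pn(z)-P(z)\bigr|&=e^{-\frac12N\ln N+O(N)}\,,\\
  \label{eq:tv}
  \int d^2z\,\bigl|P^{(N)}(z)-P(z)\bigr|&=O(1/\sqrt N)\,.
\end{align}
Thus the approximation has the correct limit and approaches it faster than any exponential.

Our starting point is Kostlan's observation \cite{Kostlan} that the moduli of Ginibre eigenvalues are distributed like a set of independent variables (see \cite{HKPV,Dubach} for extensions, and \cite{Goldman} for the conditioned process). The ratio $z$ also depends on two phases. We show that these add a single term to Kostlan's argument, coming from a transposition. The resulting identity, \cref{eq:key}, takes the place of the Laplace expansion, the integration of products of minors, and the separate normalization integral in \cite{Kawabata}, although the cancellation behind it is the same angular orthogonality. It also explains the fast convergence: increasing $N$ adds one independent variable, which matters only if it falls very close to the origin. From the literature we use only Ginibre's joint density and, for \cref{eq:tv}, his correlation functions. We do not address universality beyond the Ginibre unitary ensemble.

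The approximation formula is proved in \cref{sec:derivation}, and its marginals are given in \cref{sec:marginal}. \Cref{eq:rate,eq:tv} are proved in \cref{sec:convergence}, which is followed by a summary in \cref{sec:summary}.

\section{Derivation of the formula}
\label{sec:derivation}

The joint density of the eigenvalues is proportional to $\prod_{a<b}|\lambda_a-\lambda_b|^2\prod_ae^{-|\lambda_a|^2}$ \cite{Ginibre}. If one eigenvalue is fixed at $0$, the other $n=N-1$ have the density
\begin{align}
  \label{eq:jpdf}
  \frac{|D|^2}{n!}\prod_{l=1}^n\frac{e^{-|v_l|^2}}{\pi\,l!}\,,\qquad
  D=\det\bigl(v_a^b\bigr)_{a,b=1,\ldots,n}\,,
\end{align}
whose normalization will be confirmed shortly. Let $u$ and $w$ be the points $v_l$ with the smallest and second smallest modulus. We define $\pn(z)$ as the density of $u/w$ with respect to the area element $d^2z$. The substitution $u=zw$, with Jacobian $|w|^2$, gives for $|z|\le1$
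\begin{align}
  \label{eq:def}
  \pn(z)&\propto|z|^2|1-z|^2\int d^2w\,|w|^8e^{-(1+r^2)|w|^2}I\,,\\
  \label{eq:I}
  I&=\int\prod_{a=1}^{N-3}d\mu(v_a)\prod_{a<b}|v_a-v_b|^2\,,
\end{align}
where $d\mu(v)=|v(v-w)(v-zw)|^2e^{-|v|^2}d^2v$ on $|v|>|w|$. These are Eqs.~(2) and (3) of \cite{DW}, so our definition agrees with the original one \cite{Akemann}.

Instead of evaluating $I$, we introduce
\begin{align}
  \label{eq:fQ}
  f_l(R)=\frac{R^le^{-R}}{l!}\,,\quad
  Q_l(R)=\int_R^\infty\!dt\,f_l(t)=\sum_{i=0}^lf_i(R)
\end{align}
and independent complex variables $\xi_1,\xi_2,\ldots$, where $\xi_l$ has the density $f_l(|v|^2)/\pi$. The phase of $\xi_l$ is uniform and independent of its modulus, and $|\xi_l|^2>R$ has probability $Q_l(R)$. We write $\E$ for averages over the $\xi_l$ and $\ev{\cdots}$ for integrals against \cref{eq:jpdf}.

Let $F(u,w)$ be bounded and measurable. As a function of $v_1,\ldots,v_n$ it is symmetric, while $D$ is antisymmetric. All $n!$ terms of $D^*$ therefore contribute equally to $\ev F$, and by the usual device \cite{Mehta} we may replace $D^*$ by $n!\prod_lv_l^{*l}$. Writing out $D$ as a sum over permutations, we get
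\begin{align}
  \label{eq:perm}
  \ev F=\sum_{\sigma}\sgn\sigma\;
  \E\Bigl[F(\xi_j,\xi_k)\prod_{l=1}^n\xi_l^{\sigma(l)-l}\Bigr]\,,
\end{align}
where $j$ and $k$ are the random labels of the smallest and second smallest of $|\xi_1|,\ldots,|\xi_n|$. Each term converges absolutely, being a Gaussian integral of $F$ times a monomial. Now hold all moduli fixed, which fixes $j$ and $k$. For $l\ne j,k$ the phase of $\xi_l$ does not enter $F$, so averaging over it gives zero unless $\sigma(l)=l$. Only the identity and the transposition of $j$ and $k$ survive, and hence
\begin{align}
  \label{eq:key}
  \ev{F(u,w)}=\E\Bigl[F(\xi_j,\xi_k)\bigl(1-(\xi_j/\xi_k)^{k-j}\bigr)\Bigr]\,.
\end{align}
If $F$ depends only on moduli, the transposition drops out too, as in Kostlan's theorem. In particular $\ev1=1$, and $|w|$ has the same distribution as $|\xi_k|$.

We can now read off $\pn$. For given labels $j\ne k$ and $|\xi_k|^2=R$, the ratio $\xi_j/\xi_k$ has the density $Rf_j(r^2R)/\pi$, and the other variables lie farther out than $\xi_k$ with probability
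\begin{align}
  \Pi_{jk}(R)=\prod_{1\le l<N,\;l\ne j,k}Q_l(R)\,.
\end{align}
The joint density of the labels and the ratio is thus $r^{2j}W_{jk}(r)/\pi$, where
\begin{align}
  \label{eq:W}
  W_{jk}(r)=\int_0^\infty dR\,\frac{R^{j+k+1}}{j!\,k!}\,e^{-(1+r^2)R}\,\Pi_{jk}(R)
\end{align}
is symmetric in $j$ and $k$. The weight in \cref{eq:key} turns $r^{2j}$ into $z^{*j}(z^j-z^k)$. Adding the terms $(j,k)$ and $(k,j)$, we obtain for $|z|\le1$
\begin{align}
  \label{eq:P}
  \pn(z)=\frac1\pi\sum_{1\le j<k<N}|z^j-z^k|^2\,W_{jk}(r)\,.
\end{align}
This is the normalized approximation formula, in the form of Eq.~(40) of \cite{Kawabata}.

The convergence proofs need nothing further, but let us also recover the two forms in which the result is stated in \cite{DW}. Put $S=N(N-1)/2$. Since $e^RQ_l(R)$ is a polynomial of degree $l$, we can write
\begin{align}
  \frac{R^{j+k}}{j!\,k!}\,e^{(N-3)R}\,\Pi_{jk}(R)=\sum_{d=j+k}^S\gamma_{jkd}R^d
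\end{align}
and integrate term by term,
\begin{align}
  \label{eq:Wrat}
  W_{jk}(r)=\sum_{d=j+k}^S\frac{\gamma_{jkd}\,(d+1)!}{(N-2+r^2)^{d+2}}\,.
\end{align}
Over the denominator $(N-2+r^2)^{S+2}$, the numerator has degree at most $S-j-k$ in $r^2$. Moreover, by the geometric sum,
\begin{align}
  \frac{|z^j-z^k|^2}{|z|^2|1-z|^2}=\sum_{a,b=j-1}^{k-2}r^{a+b}\cos[(a-b)\theta]\,,
\end{align}
and $\cos[(a-b)\theta]$ is a polynomial in $\cos\theta$ of degree $|a-b|\le N-3$ with the parity of $a+b$. The total degree in $r$ is at most $2(S-j-k)+2(k-2)\le2S-6$. Therefore
\begin{align}
  \label{eq:series}
  \pn(z)=\frac{|z|^2|1-z|^2}{\bigl[1+\frac{r^2}{N-2}\bigr]^{S+2}}
  \sum_{p=0}^{2S-6}\sum_{q=0}^{N-3}c_{pq}r^p\cos^q\theta
\end{align}
with $c_{pq}=0$ for odd $p+q$. This is the final formula of \cite{DW}, where a factor $r$ is added for polar coordinates.

The determinant form follows from the same replacement that led to \cref{eq:perm}, which in this case is Andr\'eief's identity as used in \cite{Akemann}. In \cref{eq:I} we replace one Vandermonde determinant by $(N-3)!\prod_av_a^{a-1}$ and integrate the other row by row. With $v(v-w)(v-zw)=\sum_{p=1}^3h_pv^p$ this gives $I=\pi^{N-3}(N-3)!\det A$, where
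\begin{align}
  A_{ab}&=\frac1\pi\int d\mu(v)\,v^{a-1}(v^*)^{b-1}\notag\\
  &=\sum_{p,q=1}^3h_ph_q^*\,\Gamma(p+a,|w|^2)\,\delta_{p+a,q+b}
\end{align}
is pentadiagonal and $\Gamma(l+1,R)=l!\,Q_l(R)$. A common rotation of the $v_a$ shows that $I$ depends on $w$ only through $R=|w|^2$. With the constants of \cref{eq:jpdf} and the $n(n-1)$ choices of labels for $u$ and $w$, \cref{eq:def} becomes
\begin{align}
  \label{eq:det}
  \pn(z)=\frac{|z|^2|1-z|^2}{\pi\prod_{l=1}^{N-1}l!}
  \int_0^\infty dR\,R^4e^{-(1+r^2)R}\det A\,.
\end{align}

\section{Marginal distributions}
\label{sec:marginal}

Each term of \cref{eq:P} contains only one nonconstant harmonic, because
\begin{align}
  \label{eq:harm}
  |z^j-z^k|^2=r^{2j}+r^{2k}-2r^{j+k}\cos[(k-j)\theta]\,.
\end{align}
Integrating $r\pn(z)$ over $\theta$ and using \cref{eq:Wrat}, we find the radial density
\begin{align}
  \label{eq:Pr}
  \pn_\text{rad}(r)&=2r\sum_{1\le j<k<N}(r^{2j}+r^{2k})W_{jk}(r)\notag\\
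  &=\frac{r^3}{\bigl[1+\frac{r^2}{N-2}\bigr]^{S+2}}\sum_{p=0}^{S-2}a_pr^{2p}\,,
\end{align}
where the upper limit follows from $(k-1)+(S-j-k)\le S-2$. Integrating over $r$ instead gives the angular density
\begin{align}
  \label{eq:Ptheta}
  \pn_\text{ang}(\theta)&=\frac1{2\pi}-\frac2\pi\sum_{1\le j<k<N}\beta_{jk}\cos[(k-j)\theta]\notag\\
  &=\sum_{q=0}^{N-2}b_q\cos^q\theta
\end{align}
with $\beta_{jk}=\int_0^1dr\,r^{j+k+1}W_{jk}(r)$. The constant $1/(2\pi)$ is fixed by normalization. The second lines of \cref{eq:Pr,eq:Ptheta} are the expressions of \cite{DW}.

As an example, for $N=3$ there is a single term, with $W_{12}=12/(1+r^2)^5$. The marginals are then $24r^3/(1+r^2)^4$ and $\frac1{2\pi}-\frac9{64}\cos\theta$, in agreement with \cite{Kawabata}.

\section{Convergence results}
\label{sec:convergence}

\subsection{Convergence of the approximation}

We first prove the upper bound in \cref{eq:rate}. Let us write \cref{eq:P} as
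\begin{align}
  \label{eq:Pf}
  \pn(z)&=\frac1\pi\sum_{1\le j<k<N}|1-z^{k-j}|^2\notag\\
  &\quad\times\int_0^\infty dR\,R\,f_j(r^2R)f_k(R)\,\Pi_{jk}(R)\,.
\end{align}
From $\sum_{i\le l}R^i/i!\le2^le^{R/2}$ we have $Q_l(R)\le2^le^{-R/2}$. For any integer $m$ with $1\le m\le N-3$, the product $\Pi_{jk}$ contains at least $m$ factors with $l\le m+2$, and its other factors are at most $1$. Hence
\begin{align}
  \label{eq:hole}
  \Pi_{jk}(R)\le2^{m(m+2)}e^{-mR/2}\,.
\end{align}

Going from $N$ to $N+1$ adds the variable $\xi_N$. In \cref{eq:Pf}, the old integrands are multiplied by $Q_N(R)$, and new terms with $k=N$ appear, which carry a factor $f_N(R)$. Both effects are controlled by
\begin{align}
  1-Q_N(R)+f_N(R)=\int_0^Rdt\,f_{N-1}(t)\le\frac{R^N}{N!}\,.
\end{align}
Using $|1-z^{k-j}|^2\le4$, $\sum_lf_l\le1$, and \cref{eq:hole}, we obtain for all $|z|\le1$
\begin{align}
  \bigl|\tilde P^{(N+1)}-\pn\bigr|
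  &\le\frac4\pi\,2^{m(m+2)}\int_0^\infty dR\,\frac{R^{N+1}}{N!}e^{-mR/2}\notag\\
  &=\frac4\pi(N+1)\,2^{m(m+2)}\Bigl(\frac2m\Bigr)^{N+2}.
\end{align}
The choice $m=3$ already proves exponential convergence. The choice $m=\lceil\sqrt N\rceil$, allowed for $N\ge6$, gives the bound $(C/N)^{N/2}$ with an absolute constant $C$. For $N\ge4C$ we have $\sum_{M\ge N}(C/M)^{M/2}\le2(C/N)^{N/2}$. Thus $\pn$ converges uniformly to a probability density $P$, and the upper bound in \cref{eq:rate} holds. The marginals and the averages of bounded functions inherit this bound. By dominated convergence, using \cref{eq:hole} with $m=1$, the limit $P(z)$ is given by \cref{eq:P} with $N=\infty$.

The lower bound, which is not needed for the statement of \cite{DW}, comes from the first harmonic that is missing in $\pn$. By \cref{eq:fQ},
\begin{align}
  -\frac d{dR}\ln Q_l=1-\frac{Q_{l-1}}{Q_l}\le\ln Q_l-\ln Q_{l-1}\,.
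\end{align}
The sum over $l\ge1$ is at most $-\ln Q_0=R$, so that $\Pi_{jk}(R)\ge e^{-R^2/2}$ for every matrix size. Now consider the coefficient of $\cos[(N-1)\theta]$ at $r=1$. In $\pn$ it vanishes. In $\tilde P^{(M)}$ with $M>N$ all contributions to it are negative by \cref{eq:harm}, and the pair $(j,k)=(1,N)$ contributes $-2W_{1N}(1)/\pi$, where
\begin{align}
  W_{1N}(1)&\ge\int_{\sqrt N}^{\sqrt N+1}dR\,\frac{R^{N+2}}{N!}\,e^{-2R-R^2/2}\notag\\
  &\ge N^{-N/2}e^{-6N}\,.
\end{align}
A cosine coefficient is at most twice the maximum modulus of the function. Letting $M\to\infty$ we conclude that $\max|\pn-P|\ge N^{-N/2}e^{-6N}/\pi$, which completes the proof of \cref{eq:rate}.

\subsection{Convergence of the exact RMT distribution}

It remains to prove \cref{eq:tv}. The reason it holds is that an eigenvalue well inside the disk $|\lambda|<\sqrt N$ sees almost the same neighborhood as one at the origin. To make this precise we use the $p$-point correlation functions \cite{Ginibre,Mehta}
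\begin{align}
  \rho_p(x_1,\ldots,x_p)&=\pi^{-p}\det\bigl(\K_N(x_a,x_b)\bigr)_{a,b=1,\ldots,p}\,,\notag\\
  \K_N(x,y)&=e^{-(|x|^2+|y|^2)/2}\sum_{l=0}^{N-1}\frac{(xy^*)^l}{l!}\,.
\end{align}
Call the matrix in this determinant $G$, and let $G+H$ be the corresponding matrix for $N=\infty$. A common shift of the $x_a$ by $\lambda$ conjugates $G+H$ by the diagonal matrix with entries $e^{i\operatorname{Im}(x_a\lambda^*)}$ and thus leaves $\det(G+H)$ unchanged.

Both $G$ and $H$ are positive semidefinite, and $\tr(G+H)=p$. For $0\le\tau\le1$ and $p\ge2$, the eigenvalues of the adjugate of $G+\tau H$ are therefore products of $p-1$ nonnegative numbers with sum at most $p$. Such a product is at most $[p/(p-1)]^{p-1}<3$. Integrating $\frac d{d\tau}\det(G+\tau H)=\tr[H\adj(G+\tau H)]$ gives
\begin{align}
  \label{eq:pert}
  0\le\det(G+H)-\det G\le3\tr H\,.
\end{align}
If $|x_a|=\alpha\sqrt N$ with $\alpha\le1$, then $\alpha\le e^{\alpha-1}$ yields
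\begin{align}
  \label{eq:tail}
  H_{aa}&=e^{-\alpha^2N}\sum_{l\ge N}\frac{\alpha^{2l}N^l}{l!}
  \le\alpha^{2N}e^{N(1-\alpha^2)}\notag\\
  &\le e^{-(\sqrt N-|x_a|)^2}\,.
\end{align}

Fix a Borel subset $B$ of the unit disk, and denote its probabilities by $P^{(N)}[B]$ and $\pn[B]$. Let $g(\lambda,s)$ be the mean density at $\lambda$ of eigenvalues whose ratio lies in $B$ and whose second neighbor is closer than $s$. Inclusion-exclusion for the condition that no further eigenvalue is closer than the second neighbor gives
\begin{align}
  \label{eq:ie}
  g(\lambda,s)=\sum_{m=0}^{N-3}\frac{(-1)^m}{m!}\int
  \rho_{m+3}(&\lambda,\lambda+u,\lambda+w,\notag\\
  &\lambda+y_1,\ldots,\lambda+y_m)\,,
\end{align}
where the integral is over $|w|<s$, $u/w\in B$, and $|y_a|<|w|$. This region has volume at most $(\pi s^2)^{m+2}$.

For $|\lambda|<\sqrt N$ we choose $s=(\sqrt N-|\lambda|)/3$ and compare $g(\lambda,s)$ with $g(0,s)$. In both, all arguments of $\rho_{m+3}$ have modulus at most $\sqrt N-2s$. By \cref{eq:pert,eq:tail}, the two determinants lie below the same number $\det(G+H)$ by at most $3(m+3)e^{-4s^2}$. Hence
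\begin{align}
  \pi|g(\lambda,s)-g(0,s)|&\le3e^{-4s^2}\sum_{m\ge0}\frac{(m+3)s^{2m+4}}{m!}\notag\\
  &=3s^4(s^2+3)e^{-3s^2}\,.
\end{align}
Since $\rho_1(0)=1/\pi$, the quantity $\pi g(0,s)$ is the probability under \cref{eq:jpdf} that $u/w\in B$ and $|w|<s$. We saw after \cref{eq:key} that $|w|$ is distributed like $|\xi_k|\le\max(|\xi_1|,|\xi_2|)$. The event $|w|\ge s$ thus has probability at most $Q_1(s^2)+Q_2(s^2)\le6e^{-s^2/2}$. Altogether, $\pi g(\lambda,s)\ge\pn[B]-\epsilon(s)$ with
\begin{align}
  \epsilon(s)=3s^4(s^2+3)e^{-3s^2}+6e^{-s^2/2}\,.
\end{align}
We have $NP^{(N)}[B]=\int d^2\lambda\,g(\lambda,\infty)$ and $g(\lambda,\infty)\ge g(\lambda,s)$. Keeping only the disk $|\lambda|<\sqrt N$, which has area $\pi N$, we obtain
\begin{align}
  P^{(N)}[B]&\ge\pn[B]-\frac1{\pi N}\int_{|\lambda|<\sqrt N}d^2\lambda\,\epsilon(s)\notag\\
  &\ge\pn[B]-\frac6{\sqrt N}\int_0^\infty ds\,\epsilon(s)\,.
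\end{align}
Finally, let $B$ be the set on which $\pn(z)>P^{(N)}(z)$. As both densities are normalized, $\int d^2z\,|P^{(N)}-\pn|=2(\pn[B]-P^{(N)}[B])=O(1/\sqrt N)$. Together with \cref{eq:rate} this proves \cref{eq:tv}.

\section{Summary}
\label{sec:summary}

In the Ginibre unitary ensemble with one eigenvalue at the origin, only two terms of the Vandermonde determinant affect the complex spacing ratio of that eigenvalue. This reduces the approximation formula of \cite{DW} to a statement about the two smallest of $N-1$ independent variables. Adding these variables one at a time shows that the approximation converges uniformly, and the error is $\exp[-\frac12N\ln N+O(N)]$. The exact distribution has the same limit and differs from it by $O(1/\sqrt N)$ in total variation. The numerical data of \cite{DW} indicate that this last bound is sharp, which we have not proved.

For the classes AI$^\dagger$ and AII$^\dagger$, joint eigenvalue densities \cite{Xiao} and finite-$N$ results for the ratios \cite{Kawabata} have recently become available. These densities are not of the form \eqref{eq:jpdf}, so our argument does not apply to them, and a convergence proof would require a further idea.

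\end{document}
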